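# Bounded Coefficients and Height-Degree Tradeoffs for Polynomial Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low-degree polynomial threshold functions (PTFs) for decision lists are known to need exponentially large total weight. We ask whether any *single* coefficient must be large. Call the largest magnitude of a coefficient the *height*. We determine, up to lower-order factors in the exponent, how height trades off against degree. The answer differs from the tradeoff for weight, and it depends sharply on the domain.

Over $\{0,1\}^n$, every decision list has a PTF of degree $O((n/\log n)^{1/3})$ and height $O(\sqrt{\log n})$. For ODD-MAX-BIT the height can be taken to be 2, and the degree is optimal up to a constant factor.

Over $\{-1,1\}^n$, the least height of a degree-$d$ PTF for ODD-MAX-BIT is $2^{n^{1\pm o(1)}/d^2}$, up to a factor polynomial in $n$. Polynomial height therefore first becomes possible at degree $n^{1/2-o(1)}$, where earlier lower bounds stopped at $n^{1/3}$. The lower bound is false for real coefficients with margin 1. Its proof rests on a new Markov-type inequality for polynomials with integer coefficients, in which the size of the coefficients is replaced by the average magnitude of the polynomial.

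## 1 Introduction

A PTF for a Boolean function $f$ is an integer polynomial whose sign agrees with $f$. Its *weight* is the sum of the magnitudes of its coefficients. A large weight can arise in two ways: some coefficient may need many bits, or there may be a great many small coefficients. To tell these apart we study the *height*, the largest magnitude of a coefficient.

The question is suggested by the work of Servedio, Tan and Thaler [13] on decision lists. Their lower bound uses a Markov-type inequality that extends one of Borwein and Erdélyi [2], and its hypothesis concerns the height of a univariate polynomial. Their conclusion concerns only weight, because symmetrization merges all monomials of the same degree. The distinction matters precisely in their range $d>n^{1/3}$, where the number of available monomials exceeds the weight bound. In that range, *must a PTF for a decision list have even one large coefficient?*

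**Prior Work on Weight and Height.** Beigel [1] proved that degree-$d$ PTFs for the decision list $\mathsf{ODD\text{-}MAX\text{-}BIT}_n$, abbreviated $\mathsf{OMB}_n$, have weight $2^{\Omega(n/d^2)}$. Klivans and Servedio [7] nearly matched this for $d\le n^{1/3}$, and Podolskii and Proskurin [10] matched it for $d=O((n/\log n)^{1/3})$. Servedio, Tan and Thaler [13] proved a weight lower bound of $2^{\Omega(\sqrt{n/d})}$ over both $\{0,1\}^n$ and $\{-1,1\}^n$, for $d=o(n/\log^2n)$. They nearly matched it using arbitrary conjunctions in place of monomials.

Beigel stated his theorem for the largest coefficient, with the bound divided by the number of monomials. There may be about $n^d$ monomials, so this gives height $2^{\Omega(n/d^2)}$ for $d\le c(n/\log n)^{1/3}$ and nothing for $d\ge n^{1/3}$. The same division makes the bound of [13] vacuous there. We know of no earlier lower bound on height in this range, and of no upper bound better than those for weight.

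**Our Positive Results.** Over $\{-1,1\}^n$, we show that every decision list has a degree-$d$ PTF of height $n^2(2\tau)^{O(\tau)}$, where $\tau=\lceil n/d^2\rceil$ (Section 3). Over $\{0,1\}^n$ much more is true (Section 5). As the degree rises by a constant factor around $(n/\log n)^{1/3}$, the least height for $\mathsf{OMB}_n$ falls from $2^{\Omega(n^{1/3}\log^{2/3}n)}$ to 2. Every other decision list has height $O(\sqrt{\log n})$ at the same degree.

**Our Lower Bound.** Our main result is that no such collapse occurs over $\{-1,1\}^n$ (Section 4). There Beigel's bound holds for a single coefficient at every degree, however many monomials are used, up to a factor $2^{O(\sqrt{\log 2d})}$ in the exponent and a factor $O(n)$ outside it. The table shows the results for $\mathsf{OMB}_n$ at degree $n^\alpha$.

| | Weight, either domain [13] | Height over $\{-1,1\}^n$ | Height over $\{0,1\}^n$ |
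|---|---|---|---|
| $1/3\le\alpha<1/2$ | $2^{\Omega(n^{(1-\alpha)/2})}$ | $2^{n^{1-2\alpha\pm o(1)}}$ | $2$ |
| $1/2\le\alpha<1$ | $2^{\Omega(n^{(1-\alpha)/2})}$ | $O(n^2)$ | $2$ |

Two familiar properties of weight consequently fail for height. By sampling monomials [4, 8], one can pass from $\{0,1\}^n$ to $\{-1,1\}^n$, or from real coefficients with margin 1 to integer coefficients, keeping the degree and increasing the weight only polynomially. Each of these steps can increase the height from a constant to $2^{n^{1/3-o(1)}}$.

The main tool is a structural fact about integer polynomials on $\{-1,1\}^n$. Under a random restriction, the degree of such a polynomial $p$ shrinks almost as if $p$ had only $\mathrm{poly}(\mathbb E|p|)$ monomials (Lemma 1). Integer polynomials with small $\mathbb E|p|$ are, after a Fourier transform, the subject of the quantitative idempotent theorems of Green and Sanders [6] and Sanders [11]. The bounds in those theorems are at least exponential in $\mathbb E|p|$, whereas we need to handle $\mathbb E|p|$ as large as $2^{n^{\Omega(1)}}$.

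## 2 Preliminaries: Decision lists, PTF height, and standard inequalities

A *decision list* $f$ is given by literals $\ell_1,\dots,\ell_n$ and labels $b_1,\dots,b_{n+1}\in\{-1,1\}$. It outputs $b_j$ for the first true literal $\ell_j$, where $\ell_{n+1}$ is the constant true. After deleting repetitions, padding and renaming, we may assume that $\ell_j$ is a literal of $x_j$. With its variables listed in order of priority, $\mathsf{OMB}_n$ has unnegated literals and alternating labels. Over either domain we regard literals and conjunctions as $0/1$-valued. Logarithms are base 2.

**PTFs.** A *PTF for $f$* is a multilinear integer polynomial $p$ with $f(x)p(x)>0$ at every point of the domain. Over $\{-1,1\}^n$ we write $p=\sum_S\hat p(S)\chi_S$ and take norms under the uniform distribution. In particular $\|p\|_1=\mathbb E|p|\ge\max_S|\hat p(S)|$. We call $S$ a *monomial of $p$* if $\hat p(S)\ne0$.

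**Fact 1 (Markov)** *A real polynomial $P$ of degree at most $k$ satisfies $|P'(0)|\le2k^2\max_{[0,1]}|P|$.*

**Fact 2 ([9, Theorem 9.22])** *If $q:\{-1,1\}^n\to\mathbb R$ has degree at most $k$, then $\|q\|_2\le e^k\|q\|_1$.*

**Fact 3 (Efron–Stein [3, Theorem 3.1])** *Let $Z,Z_1,\dots,Z_n$ be functions of $n$ independent bits, where $Z_i$ does not depend on the $i$-th bit. Then $\mathrm{Var}\,Z\le\sum_i\mathbb E(Z-Z_i)^2$.*

**A Chebyshev Kernel.** Approximators with quadratic decay were applied to decision lists in [10], following Sherstov [12]. The classical Jackson kernel is enough for our purposes.

**Fact 4** *For each integer $t\ge1$ there is a nonnegative polynomial $Q_t$ of degree less than $4t$ such that*

1. *$Q_t(0)=1$ and $\sum_{a=1}^{t^2}Q_t(a)\le1/8$;*
2. *$Q_t(a)\le(4a/t^2)^{4t}$ for $a\ge t^2$;*
3. *for $C_t=64t^{8t}$, the polynomial $C_tQ_t$ has integer coefficients and weight $(2t)^{O(t)}$.*

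**Proof:** With $T_k$ the degree-$k$ Chebyshev polynomial, let
$$Q_t(a)=\left(\frac{1-T_{2t}(1-2a/t^2)}{8a}\right)^2.$$
Since $T_{2t}(1)=1$ and $T_{2t}'(1)=4t^2$, this is a polynomial with $Q_t(0)=1$. For $0<a\le t^2$ it is at most $1/(16a^2)$, which gives item 1. Item 2 follows from $|T_k(y)|\le(2|y|)^k$ for $|y|\ge1$. Item 3 holds because $T_k$ is an integer polynomial of weight at most $3^k$. ■

## 3 Polynomial height at degree $\sqrt n$ over $\{-1,1\}^n$

**Theorem 1** *Let $1\le d\le n$ and $\tau=\lceil n/d^2\rceil$. Every decision list has a PTF over $\{-1,1\}^n$ of degree at most $d$ and height $n^2(2\tau)^{O(\tau)}$.*

**Proof outline.** We start from the two-level construction of [7, 13]. Its large coefficients come from the inner Chebyshev polynomial and from the outer geometric weights. The geometric weights can be paid for in degree instead. The product $\prod_{i\le a}(1+x_i)$ has height 1 and equals $2^a$ on a subcube, and we arrange that the early literals of the list decide every input outside that subcube.

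**Inner and outer construction.** Fix integers $s,t\ge1$. Cut the list into *segments* of $s$ literals, and group these into $B=\lceil n/(st^2)\rceil$ *blocks* of $t^2$ segments. The last segment and block may be short. Call a segment *active* if it contains a true literal. For a segment $\sigma$, let $a_\sigma$ count the active segments that precede it in its block, and put
$$f_\sigma=\sum_{j\in\sigma}b_j\ell_j\prod_{i\in\sigma,\,i<j}(1-\ell_i),\qquad q_k=\sum_{\sigma\text{ in block }k}f_\sigma\,Q_t(a_\sigma),$$
$$P_{t,s}=b_{n+1}+\sum_{k=1}^B4^{B-k+1}q_k.$$

**Claim 1** *At every input, $1\le fP_{t,s}\le4^{B+1}$. Each $C_tq_k$ is an integer combination, of weight $s(2t)^{O(t)}$, of conjunctions of width at most $4ts$.*

**Proof:** If block $k$ has no true literal, then $q_k=0$. Otherwise its active segments have $a_\sigma=0,1,2,\dots$, so $q_k$ is within $1/8$ of the label of its first true literal. If the first such block has multiplier $M\ge4$, then
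$$fP_{t,s}\ge\tfrac78M-\tfrac98\cdot\tfrac M3=\tfrac M2.$$
If there is no such block, then $P_{t,s}=b_{n+1}$. The upper bound is a geometric sum.

For the second statement, $f_\sigma$ and $a_\sigma$ are integer combinations of conjunctions of width at most $s$, with weights at most $s$ and $2t^2$ respectively. Expand using Fact 4. ■

**Generating powers of two.**

**Claim 2** *Let $g$ be the list obtained from $f$ by deleting its first $h$ literals. Suppose that $g\cdot\sum_\nu m_\nu2^{e_\nu}c_\nu>0$ everywhere, where each $c_\nu$ is a conjunction of width at most $r$ in the remaining variables, and $m_\nu,e_\nu$ are integers with $0\le e_\nu\le h-r$. Then $f$ has a PTF over $\{-1,1\}^n$ of degree at most $h+r$ and height at most $(h+1)(1+\sum_\nu|m_\nu|)$.*

**Proof:** For a conjunction $c$ of width $|c|$, let $c^*=2^{|c|}c$. This is a product of factors $1\pm x_i$, so it has height 1. Put
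$$U_a=(\bar\ell_1\wedge\dots\wedge\bar\ell_a)^*,\qquad V_j=(\bar\ell_1\wedge\dots\wedge\bar\ell_{j-1}\wedge\ell_j)^*,$$
and define
$$p=\sum_\nu m_\nu\,U_{e_\nu+r-|c_\nu|}\,c_\nu^*+\Big(\sum_{j\le h}b_jV_j\Big)\Big(1+\sum_\nu|m_\nu|c^*_\nu\Big).$$
Every subscript of $U$ lies in $[0,h]$. The products $U_ac_\nu^*$ and $V_jc_\nu^*$ have height 1 because their factors use disjoint variables. This gives the bounds on degree and height.

If $\ell_1,\dots,\ell_h$ are all false, then $U_a=2^a$ and $V_j=0$. So $p=2^r\sum_\nu m_\nu2^{e_\nu}c_\nu$, which has the correct sign. If the first true literal is $\ell_j$ with $j\le h$, then $V_j=2^j$, all other $V_i$ vanish, and $0\le U_a\le2^{j-1}$ for every $a$. The second term of $p$ then has sign $b_j$ and exceeds the first in magnitude. ■

**Proof of Theorem 1:** If $d<18$, use the linear form $b_{n+1}+\sum_j2^{n+1-j}b_j\ell_j$, whose height is $2^{O(n)}=2^{O(\tau)}$. Otherwise let $d'=\lfloor d/18\rfloor$ and $t=\lceil n/d'^2\rceil=O(\tau)$.

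If $t>d'$, then $2^{4d'}C_{d'}P_{d',1}$ is a PTF of degree at most $4d'$. Its weight is $4^t(2d')^{O(d')}=(2\tau)^{O(\tau)}$.

If $t\le d'$, take $s=\lceil d'/t\rceil$, $r=8d'$ and $h=10d'$. Form $C_tP_{t,s}$ for the list that follows the first $h$ literals. Its conjunctions have width at most $4ts\le r$. Since $st^2\ge n/d'$, it has $B\le d'$ blocks, so its outer multipliers are powers $2^e$ with $e\le2d'=h-r$. Claim 2 now gives degree at most $18d'\le d$ and height $(h+1)Bs(2t)^{O(t)}\le n^2(2\tau)^{O(\tau)}$. ■

## 4 Degree-$d$ PTFs for $\mathsf{OMB}_n$ over $\{-1,1\}^n$ Require Large Height

**Theorem 2** *There is an absolute constant $C$ such that, for all $1\le d\le n$, every PTF of degree at most $d$ for $\mathsf{OMB}_n$ over $\{-1,1\}^n$ has height at least*
$$\frac1{6n}\,\exp\!\left(\frac{n}{d^2\,2^{C\sqrt{\log2d}}}\right).$$

**Proof Outline.** A PTF $p$ of height $H$ for a decision list satisfies $\|p\|_1\le(n+1)H$. We would like to run Beigel's doubling argument, as in [13], with a Markov factor of $d\log\|p\|_1$ in place of $d^2$.

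This would be easy if $p$ had few monomials, since a union bound would show that a random restriction shortens all of them. But $\prod_{i\le d}(1+x_i)$ has $2^d$ monomials and $L_1$ norm 1. We show instead that the monomials of $p$ satisfy many linear relations modulo 2. If a typical random set had unexpectedly large overlap with some monomial, then the monomials selected by independent random sets would satisfy too few relations. Comparing the two estimates at a sequence of densities gives the shrinkage we need.

**The Shrinkage Lemma.** Until the end of Lemma 2, let $p$ be a nonzero multilinear integer polynomial on $\{-1,1\}^n$ of degree at most $d$, where $d\ge1$. Put
$$L=\|p\|_1\ge1,\qquad\lambda=1+\ln L,\qquad\deg_Rp=\max\{|S\cap R|:\hat p(S)\ne0\}.$$
A set $R\subseteq[n]$ is *$\rho$-random* if it contains each element independently with probability $\rho$. Let $\varphi(\rho)=\mathbb E\deg_Rp$ for such a set.

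**Lemma 1** *For every $0<\rho\le1$,*
$$\varphi(\rho)\le\max\left\{100\lambda,\ \rho d\cdot2^{32\sqrt{\log(1/\rho)}}\right\}.$$

We first note that
$$\mathrm{Var}(\deg_Rp)\le\varphi(\rho).\tag{1}$$
Indeed, fix a monomial $S$ attaining $\deg_Rp$. Deleting $i$ from $R$ lowers $\deg_Rp$ by at most 1, and can do so only if $i\in S\cap R$. So (1) follows from Fact 3.

Say that sets $S_1,\dots,S_{2m}$ *cover $R$ evenly* if each element of $R$ lies in an even number of them. The next claim adapts the moment argument behind the theorems of Chang [5] and Shkredov [14] on large Fourier coefficients. The important feature is that the loss depends on $\deg_Rp$ and not on $d$.

**Claim 3** *Let $R\subseteq[n]$ and $m\ge1$. Let $S_1,\dots,S_{2m}$ be independent samples from any distribution on the monomials of $p$. The probability $\pi$ that they cover $R$ evenly satisfies*
$$\pi\ge L^{-2m}e^{-2\deg_Rp}.$$

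**Proof:** Let $g=\mathbb E_S[\operatorname{sign}(\hat p(S))\chi_S]$. The coefficients are integers, so $\mathbb E[pg]=\mathbb E_S|\hat p(S)|\ge1$.

Fix an assignment $y$ to the variables outside $R$, and let $p_y,g_y$ be the restrictions. When $g_y^{2m}$ is expanded and averaged over the variables in $R$, only even covers survive. Hence $\|g_y\|_{2m}^{2m}\le\pi$. Hölder's inequality and Fact 2 give
$$\mathbb E|p_yg_y|\le\|p_y\|_1^{1-1/m}\,\|p_y\|_2^{1/m}\,\|g_y\|_{2m}\le\|p_y\|_1\,e^{(\deg_Rp)/m}\,\pi^{1/(2m)}.$$
Averaging over $y$ yields $1\le Le^{(\deg_Rp)/m}\pi^{1/(2m)}$. ■

**Claim 4** *Suppose that $200\le K\le1/\rho$ and $\varphi(\rho)\ge\max\{100\lambda,K\rho d\}$. Then $\varphi(\rho)\le2^{16}\varphi(K\rho)/K$.*

**Proof:** Write $\varphi=\varphi(\rho)$. For each $R\subseteq[n]$, fix a monomial $S(R)$ attaining $\deg_Rp$. Choose a $K\rho$-random set $R'$, and form $R$ by keeping each element of $R'$ with probability $1/K$. Then $R$ is $\rho$-random. Call the pair *good* if

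1. $\varphi/2\le|S(R)\cap R|\le2\varphi$;
2. $|S(R)\cap(R'\setminus R)|\le8\varphi$;
3. $\deg_{R'}p\le8\varphi(K\rho)$.

By (1) and Chebyshev's inequality, condition 1 fails with probability at most $4/\varphi\le1/25$. For condition 2, observe that $S(R)$ depends only on $R$. Given $R$, each element outside $R$ belongs to $R'$ with probability at most $K\rho$. The intersection therefore has expected size at most $K\rho d\le\varphi$, and condition 2 fails with probability at most $1/8$. The same bound holds for condition 3. We may thus fix $R'$ so that, conditioned on it, the pair is good with probability at least $1/2$.

Let $m=\lfloor K/200\rfloor\ge K/400$. Draw $R_1,\dots,R_{2m}$ independently from the law of $R$ conditioned on this $R'$ and on goodness. Let $S_j=S(R_j)$, and define
$$U_j=R'\cap\bigcup_{i<j}S_i,\qquad X=\sum_j|R_j\cap U_j|.$$
Define $X'$ in the same way with $i>j$. It has the same law as $X$.

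Suppose that the $S_j$ cover $R'$ evenly. Then every element of $S_j\cap R_j$ lies in some other $S_i$, so
$$X+X'\ge\sum_j|S_j\cap R_j|\ge m\varphi.$$

On the other hand, conditions 1 and 2 give $|U_j|\le20m\varphi\le K\varphi/10$. Conditioning on goodness at most doubles the expectation of a nonnegative variable. Therefore
$$\mathbb E\left[2^{|R_j\cap U_j|}\,\middle|\,R_1,\dots,R_{j-1}\right]\le2(1+1/K)^{|U_j|}\le2e^{\varphi/10},$$
and $\mathbb E\,2^X\le4^me^{m\varphi/5}$. The probability of an even cover of $R'$ is consequently at most
$$2\Pr[X\ge m\varphi/2]\le2\cdot4^me^{m\varphi/5}\,2^{-m\varphi/2}\le8^me^{-m\varphi/7}.$$

Comparing this with Claim 3 for $R'$, and using condition 3, we obtain
$$\frac\varphi7\le\ln8+2\ln L+\frac{16\,\varphi(K\rho)}m\le3\lambda+\frac{6400\,\varphi(K\rho)}K.$$
Since $\lambda\le\varphi/100$, it follows that $\varphi\le64000\,\varphi(K\rho)/K$. ■

**Proof of Lemma 1:** Let $u=\log(1/\rho)$, and induct on $\lceil u\rceil$. For $u\le1024$ the claimed bound is at least $d$, so it holds.

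Let $u>1024$, and suppose that the bound fails at $\rho$. Then Claim 4 applies with $K=2^{\sqrt u}\ge2^{32}$. The induction hypothesis at $K\rho=2^{-(u-\sqrt u)}$ gives
$$\varphi(\rho)\le\max\left\{\frac{2^{16}}K\cdot100\lambda,\ \rho d\cdot2^{16+32\sqrt{u-\sqrt u}}\right\}.$$
Since $\sqrt{u-\sqrt u}\le\sqrt u-1/2$, the bound holds at $\rho$ after all. ■

**The Markov-Type Inequality.** Let $x^{\oplus i}$ denote $x$ with coordinate $i$ flipped.

**Lemma 2** *Let $x\in\{-1,1\}^n$ and $J\subseteq[n]$. Let $M$ be the maximum of $|p|$ over the inputs that agree with $x$ outside $J$. Then*
$$\sum_{i\in J}|p(x^{\oplus i})-p(x)|\le\Lambda M,\qquad\text{where }\Lambda=\min\{4d^2,\ \Gamma d\lambda\},$$
*and $\Gamma=2^{O(\sqrt{\log2d})}\ge4$ depends only on $d$.*

The parameter $\lambda$ refers to the whole cube, while $M$ refers only to the subcube.

**Proof:** Fix $R\subseteq[n]$, and split $J\cap R$ into two parts according to the sign of $p(x^{\oplus i})-p(x)$. For either part $A$, let $P(z)$ be the expected value of $p$ when each coordinate of $x$ in $A$ is flipped independently with probability $z$. Then $\deg P\le\deg_Rp$ and $|P|\le M$ on $[0,1]$. Also $P'(0)=\sum_{i\in A}(p(x^{\oplus i})-p(x))$. By Fact 1,
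$$\sum_{i\in J\cap R}|p(x^{\oplus i})-p(x)|\le4(\deg_Rp)^2M.\tag{2}$$
Taking $R=[n]$ gives the bound $4d^2M$, which proves the lemma when $\lambda\ge d$.

Otherwise let $v=\log(d/\lambda)$, $u=(\sqrt v+32)^2$ and $\rho=2^{-u}$. Then $u-32\sqrt u\ge v$, so Lemma 1 gives $\varphi(\rho)\le100\lambda$. By (1), $\mathbb E(\deg_Rp)^2=O(\lambda^2)$ for a $\rho$-random $R$. Averaging (2) over $R$ bounds the sum over $J$ by
$$O(\lambda^2/\rho)\,M=O\big(d\lambda\,2^{64\sqrt v}\big)M.\qquad■$$

**Proof of Theorem 2:** Let $p$ be a PTF of height $H$ and degree at most $d$ for $f=\mathsf{OMB}_n$. The function $f$ is a signed sum of $n+1$ conjunctions, and the Fourier coefficients of a conjunction have magnitudes summing to 1. Hence
$$L=\mathbb E[fp]=\sum_S\hat f(S)\hat p(S)\le(n+1)H,\qquad\text{so}\quad\lambda\le\ln(6nH).\tag{3}$$

We now apply the doubling argument of [1]. Let $k=\lceil2\Lambda\rceil\le3\Lambda$, and take $\lfloor n/2k\rfloor$ disjoint blocks of $2k$ consecutive positions. Begin at the input with all literals false, where $|p|\ge1$. Process the blocks from last to first.

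When a block is reached, the current input $x$ has no true literal in or before it. Let $J$ be the set of its $k$ positions with label $-f(x)$. Flipping any one of them changes the sign of $p$, so Lemma 2 gives $k|p(x)|\le\Lambda M$. We can therefore at least double $|p|$ by changing only coordinates in $J$.

After all the blocks have been processed, integrality and Fact 2 give
$$2^{\lfloor n/2k\rfloor}\le\|p\|_\infty\le\sum_S|\hat p(S)|\le\sum_S\hat p(S)^2\le e^{2d}L^2.$$
Thus $n/2k\le3(d+\lambda)$. Using each of the two bounds on $\Lambda$ once,
$$n\le18(\Lambda d+\Lambda\lambda)\le18(\Gamma+4)\,d^2\lambda.$$
Together with (3), this proves the theorem. ■

**Discussion.** Theorem 2 cannot be obtained from the usual linear programming relaxation, which allows real coefficients and requires $fp\ge1$. To see this, let $t=\lceil n^{1/3}\rceil$ and $h=2t+2$, and let $P_{t,1}$ represent the list that follows the first $h$ literals. Consider
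$$p=\sum_{j\le h}b_j\ell_j\prod_{i<j}(1-\ell_i)+P_{t,1}\prod_{i\le h}(1-\ell_i).$$
By Claim 1, $fp\ge1$ and $\|p\|_1\le1+4^{t+1}2^{-h}=2$. So real coefficients of magnitude at most 2 suffice at degree $O(n^{1/3})$, where integer coefficients must reach $2^{n^{1/3-o(1)}}$.

## 5 Small Height at Degree $O((n/\log n)^{1/3})$ over $\{0,1\}^n$

**Theorem 3** *There is a constant $C$ such that the following hold over $\{0,1\}^n$, for all sufficiently large $n$, with degree at most $C(n/\log n)^{1/3}$.*

*(a) Every decision list has a PTF of height $O(\sqrt{\log n})$.*

*(b) For every decision list $f$ with unnegated literals, there is a polynomial $p$ with coefficients in $\{-1,0,1\}$ such that $p(0^n)=0$ and $f(x)p(x)\ge1$ for all $x\ne0^n$. Hence $2p+b_{n+1}$ is a PTF of height 2.*

For $\mathsf{OMB}_n$ the degree is optimal up to a constant factor, by Beigel's bound. The height 2 is also optimal, since a PTF takes nonzero integer values of opposite signs at $0^n$ and at one of its neighbors.

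**Proof Outline.** Write $w$ for the Hamming weight of $x$. The polynomial $\binom wk=\sum_{|S|=k}\prod_{i\in S}x_i$ has height 1, and it is very large when $w$ is well above $k$. Multiplying a real sign-representation by it creates enough margin on heavy inputs to absorb rounding errors. We build a second polynomial for light inputs and add the two.

Throughout, $n$ is sufficiently large and $t=\lceil(n/\log n)^{1/3}\rceil$. All polynomials are reduced to multilinear form, and $\binom w{\le k}=\sum_{i\le k}\binom wi$.

**Heavy inputs.**

**Claim 5** *For every decision list $f$ there is a real polynomial $F$ of degree at most $13t$ and height at most $2^{27t}$ such that $fF\ge1$ on $\{0,1\}^n$.*

**Proof:** If $f$ has more than $t^2$ negated literals, replace the $(t^2+1)$-st by the constant true and discard everything after it. The resulting list agrees with $f$ when $w\le t^2$. In this list, let $a_j\le w+t^2$ count the true literals before position $j$. Put
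$$F_0=2\sum_jb_j\ell_jQ_{2t}(a_j),$$
where the sum includes the final constant literal. By Fact 4, $1\le fF_0\le3$ when $w\le t^2$. When $w>t^2$, set $y=2w/t^2$. Fact 4 then gives $|F_0|\le4wy^{8t}$, so $|F_0|+1\le3t^2y^{9t}$.

For the original list, let $F_1=P_{t,1}/4^{B+1}$. Since $B\le t\log n+1$ and $n\le t^4$, Claim 1 gives $t^{-8t}/16\le fF_1\le1$. Define
$$F=F_0+\binom w{9t}F_1,$$
which has degree at most $13t$. For $w\le t^2$ we have $fF\ge fF_0\ge1$. For $w>t^2$,
$$\binom w{9t}fF_1\ge\frac{(yt/18)^{9t}}{16\,t^{8t}}\ge3t^2y^{9t},$$
so again $fF\ge1$.

By Möbius inversion, each coefficient of $F$ is a signed sum of at most $2^{13t}$ values of $F$ at inputs with $w\le13t\le t^2$. Each of these values has magnitude at most $3+2^{13t}$, which gives the height bound. ■

Set $\eta=10^{-5}$. Fix $0<\varepsilon\le0.01$ with $2^\varepsilon<(1+\eta/3)^{\eta/4}$. Let $D=\kappa t$, where the constant $\kappa$ is a sufficiently large multiple of $4/\eta$. For $I\subseteq\{0,\dots,1.1D\}$, define
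$$G_I=2^{-\varepsilon D}F\sum_{k\in I}\binom wk,\qquad\text{so that}\quad fG_I\ge2^{-\varepsilon D}\sum_{k\in I}\binom wk.\tag{4}$$

**Claim 6** *The polynomial $G_I$ has height at most 1, and its monomials have degrees between $\min I$ and $1.2D$.*

**Proof:** A monomial $S$ of $\binom wkF$ is the union of a $k$-set and a monomial $T$ of $F$. Thus $k\le|S|\le k+13t\le1.2D$. Given $S$, there are at most $\binom{2D}{\le13t}$ choices of $T$, and then at most $2^{13t}$ choices of the $k$-set. The height of $2^{\varepsilon D}G_I$ is therefore at most
$$2D\cdot2^{40t}(2e\kappa/13)^{13t},$$
which is below $2^{\varepsilon\kappa t}$ for large $\kappa$. ■

**Rounding.** Put $A=\binom w{\le D}$. Note that $A\ge2^D$ when $w>D$.

**Claim 7** *The coefficients of any real polynomial of degree at most $1.2D$ can each be rounded up or down, leaving integers unchanged, so that its value changes by at most $\sqrt{2^w(w+1)\ln n}$ at every input with $w\le D$, and by at most $A^{2/3}$ at every input with $w>D$.*

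**Proof:** Round the coefficients independently and without bias. At most $N=\binom w{\le1.2D}$ of them affect a given input. By Hoeffding's inequality, the error there exceeds $\sqrt{N(w+1)\ln n}$ with probability at most $2n^{-2(w+1)}$. There are at most $n^w$ inputs of weight $w$, so some rounding meets this bound everywhere.

For $w\le D$, use $N\le2^w$. For $w>D$, note that $\binom w{\le k}$ is log-concave in $k$, being a sequence of partial sums of a log-concave sequence. It equals 1 at $k=0$, so $N\le A^{1.2}$. Also $w\le DA^{1/D}$ and $A\ge2^D$, which give $(w+1)\ln n\le A^{0.1}$. ■

**Proof of Theorem 3(a):** Let $\theta=0.95$. Put $g_i=1-\theta x_i$ if $\ell_i$ is unnegated, and $g_i=0.48+\theta x_i$ if it is negated. Define
$$E=\sum_{j=1}^{n+1}b_j\ell_j\prod_{i<j}g_i\prod_{j<i\le n}(1+\theta x_i).$$
We always have $0<g_i\le1+\theta x_i$, and $g_i\le0.48$ when $\ell_i$ is true. So each nonzero term is at most $0.48$ times the preceding nonzero term in magnitude. When $\ell_i$ is false, $g_i=1.43^{x_i}$, so the first nonzero term has magnitude at least $1.43^{w-1}$. It follows that
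$$fE\ge\left(1-\frac{0.48}{0.52}\right)1.43^{w-1}\ge\frac{1.43^w}{19}.$$

Next we bound the coefficient of a monomial $S$ in $E$. Each term with $j\in S\cup\{n+1\}$ contributes at most $\theta^{|S|-1}$ in magnitude. Among the other terms, only those with $\ell_j$ negated contribute, and the $r$-th of these contributes at most $0.48^{r-1}\theta^{|S|}$. The coefficient therefore has magnitude at most $(|S|+3)\theta^{|S|-1}\le c\cdot0.96^{|S|}$, for an absolute constant $c$.

Let $E_{\le D}$ be the part of $E$ of degree at most $D$, and let $q=E_{\le D}+G_{\{0,\dots,D\}}$. This polynomial has height at most $c+1$. For $w\le D$ the truncation has no effect, so $fq\ge1.43^w/19$.

For $w>D$, the ratio $\binom wk/\binom Dk$ increases with $k\le D$. Hence the distribution $\binom wk/A$ on $\{0,\dots,D\}$ stochastically dominates $\mathrm{Bin}(D,1/2)$, and
$$|E_{\le D}|\le c\sum_{k\le D}0.96^k\binom wk\le c\cdot0.98^DA.$$
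By (4), $fq\ge2^{-\varepsilon D}A/2\ge A^{0.99}/2$.

Finally, multiply $q$ by $c'\sqrt{\ln n}$ and apply Claim 7. Since $1.43>\sqrt2$, a sufficiently large constant $c'$ makes the margin exceed the rounding error at every input. ■

For part (b), the polynomial for light inputs must be integral from the start. Define $c_S\in\{-1,0,1\}$ as follows, where $\beta$ and $\beta'$ are the labels of the first and second positions in $S$:
$$c_\emptyset=0,\qquad c_S=\beta\ \text{ for odd }|S|,\qquad c_S=\frac{\beta-\beta'}2\ \text{ for even }|S|\ge2.$$
Let $E'=\sum_{|S|\le D}c_S\prod_{i\in S}x_i$.

**Claim 8** *Suppose that $f$ has unnegated literals. Then $fE'\ge2^w/16$ for $1\le w\le D$, and $fE'\ge A/20$ for $D<w\le(2+\eta)D$.*

**Proof:** Let $\beta_0,\dots,\beta_{w-1}$ be the labels of the true positions, in order, so that $f(x)=\beta_0$. We first sum $c_S$ over *all* subsets of these positions. The result has the form $\sum_a\gamma_a\beta_a$.

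For $a\le w-2$, position $a$ comes first in $2^{w-1-a}$ subsets and second in $a2^{w-1-a}$ subsets. In each case half of the subsets have even size. This gives $\gamma_a=(3-a)2^{w-3-a}$. For the last position, $\gamma_{w-1}=(3-w)/2$. Since $\sum_{a\ge1}|3-a|2^{-a}=3/2$, for $w\ge2$ we obtain
$$\beta_0\sum_Sc_S\ge\frac3{16}2^w-\frac{|w-3|}2\ge\frac{2^w}{16}.\tag{5}$$
For $w=1$ the left side equals 1. This proves the first statement.

Now let $D<w\le(2+\eta)D$. Let $S'$ be a uniform subset of the true positions, and let $S$ be uniform among those of size at most $D$. Then $E'(x)=A\cdot\mathbb E\,c_S$, and (5) gives $\beta_0\,\mathbb E\,c_{S'}\ge1/16$.

We first check that $|S|$ is rarely close to $D$. For $D-10^4-13\le i\le D$,
$$\binom w{i-1}\Big/\binom wi=\frac i{w-i+1}\ge\frac{1-o(1)}{1+\eta}.$$
So for each $i\in(D-13,D]$, each of the $10^4$ sizes just below $i$ is at least half as likely as $i$. It follows that $\Pr[|S|>D-13]\le13/5000$.

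Define the *type* of a subset to be its intersection with the first 12 true positions, together with the parity of its size. The type of $S'$ is uniform. The type of $S$ is also uniform, conditioned on $S$ having at most $D-13$ elements outside the first 13 true positions. The type determines $c_S$ unless the intersection has fewer than two elements, which has probability $13/4096$ for a uniform type. Coupling the two types gives
$$\beta_0\,\mathbb E\,c_S\ge\frac1{16}-2\left(\frac{13}{5000}+\frac{13}{4096}\right)\ge\frac1{20}.\qquad■$$

**Proof of Theorem 3(b):** Let $k=(1+\eta/4)D$ and $q=E'+G_{\{k\}}$. By Claim 6 the two summands share no monomial, so $q$ has height at most 1. By Claim 8 and (4), $fq\ge A/20$ for $D<w\le(2+\eta)D$.

Suppose that $w>(2+\eta)D$. For $D\le i<k$ we have $\binom w{i+1}/\binom wi\ge(w-k)/k\ge1+\eta/3$. Also $\binom wD\ge A/(D+1)$. By (4) and the choice of $\varepsilon$,
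$$fG_{\{k\}}\ge2^{-\varepsilon D}(1+\eta/3)^{\eta D/4}\frac A{D+1}\ge2A.$$
Since $|E'|\le A$, we get $fq\ge A$.

Round $q$ by Claim 7 to obtain $p$, whose coefficients lie in $\{-1,0,1\}$. Only coefficients of degree greater than $D$ change. So $p=E'$ when $w\le D$, where Claim 8 applies and $p(0^n)=0$. When $w>D$, we have $fp\ge A/20-A^{2/3}>0$. ■

## 6 Conclusion

Above degree $n^{1/3}$, the weight of a PTF for a decision list no longer determines how large its coefficients must be. Over $\{0,1\}^n$ the weight can be spread among very small coefficients. Over $\{-1,1\}^n$ integrality forces a superpolynomial coefficient until the degree reaches $n^{1/2-o(1)}$.

Several gaps remain. The exponents in Theorems 1 and 2 differ by a factor $2^{O(\sqrt{\log2d})}\log2\tau$. The first part of this factor would disappear if Lemma 1 held in the form $\varphi(\rho)=O(\rho d+\lambda)$, which we have not been able to prove or refute. We also do not know whether constant height is possible over $\{-1,1\}^n$ for $\mathsf{OMB}_n$ at sublinear degree, or whether the factor $\sqrt{\log n}$ in Theorem 3(a) is needed.
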